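# The Price of Discrete Weights in Linear Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear classifiers are often required to have small integer weights. We determine how much accuracy this can cost on linearly separable Boolean data, with no assumption on the distribution. For $n$ features, weights bounded by $W$ and a small margin $\gamma$, the best advantage over random guessing that can be guaranteed is of order $\ln(2W/\sqrt n)/(\sqrt n\ln(1/\gamma))$ whenever $\sqrt n\le W\le 1/\gamma$. It is attained in polynomial time by rounding a random multiple of the fractional solution modulo one. Below $W=\sqrt n$, the worst-case advantage decays exponentially in $n/W^2$, and no other number format avoids this decay. In particular, ternary classifiers and $M$-of-$N$ rules can be exponentially close to useless on separable data. As applications, we determine up to logarithmic factors how many discrete classifiers a majority vote needs to fit a separable sample, and up to a constant factor the bottom fan-in needed in the Goldmann–Håstad–Razborov simulation of threshold gates.

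## 1. Introduction

A linear classifier labels an instance $\mathbf x$ by the sign of $\langle\mathbf w,\mathbf x\rangle-b$. With real weights, any separable sample can be fitted by linear programming. Many applications, however, allow only a few weight values. A diagnostic checklist, or $M$-of-$N$ rule, has weights in $\{0,1\}$. A comparison between two groups of features has weights in $\{-1,0,1\}$. A medical scoring system gives each feature a small number of points (Ustun and Rudin, 2016).

Chevaleyre, Koriche and Zucker (2013) proposed learning such classifiers, without distributional assumptions, by rounding the solution of a convex relaxation. If instances have Euclidean norm at most $X_2$, rounding adds a term of order $X_2/\gamma$ to the hinge loss at margin $\gamma$. For Boolean features and weights in $\{-W,\dots,W\}$, this is informative only when $W$ exceeds $\sqrt n/\gamma$. Yet margins on the Boolean cube can be as small as $n^{-\Theta(n)}$ (Håstad, 1994). The basic question is therefore left open: what accuracy can discrete weights guarantee when the grid is coarser than the margin?

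Under the uniform distribution, weights of order $\sqrt n$ achieve any fixed accuracy (Servedio, 2007; Diakonikolas and Servedio, 2009; De et al., 2012). For arbitrary distributions, the closest results come from circuit complexity. Goldmann, Håstad and Razborov (1992) showed that every linear threshold function is a majority of polynomially many threshold functions with polynomial weights. Explicit and smaller constructions followed (Goldmann and Karpinski, 1998; Hofmeister, 1996; Amano and Maruoka, 2005). By averaging (Hajnal et al., 1993), sufficiently large polynomial weights thus always give an inverse polynomial advantage. In the other direction, the discrepancy of the greater-than function (Srinivasan and Yehudayoff, 2023) limits the advantage to $O(\log(nW)/n)$. To our knowledge, neither the true advantage nor the weight needed to make it inverse polynomial was known.

In this paper we answer both questions. The *edge* of a classifier $h$ is $\mathbb E[y\,h(\mathbf x)]$, so its accuracy is $(1+\text{edge})/2$. Let $\mathcal E(n,W,\gamma)$ be the edge that integer weights bounded by $W$ can guarantee on every distribution with margin $\gamma$. For $e^{-an}\le\gamma\le n^{-24}$, where $a>0$ is an absolute constant, we prove that up to constant factors

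$$
\mathcal E(n,W,\gamma)\asymp
\begin{cases}
\dfrac{e^{-\Theta(n/W^2)}+\gamma^{\Theta(1)}}{\sqrt n\,\ln(1/\gamma)} & \text{if } W\le\sqrt n,\\[3mm]
\dfrac{\ln(2W/\sqrt n)}{\sqrt n\,\ln(1/\gamma)} & \text{if } \sqrt n\le W\le 1/\gamma,\\[3mm]
\min\{1,\;W\gamma/\sqrt n\} & \text{if } W\ge 1/\gamma.
\end{cases}
$$

For exponentially small margins, the formula says that about $\frac12\log_2 n$ bits per weight are needed before weak learning is possible. Each further bit adds about $n^{-3/2}$ to the edge, and even $\Omega(n)$ bits per weight give an edge of only $O(1/\sqrt n)$. These limits are information-theoretic. The threshold of $\frac12\log_2 n$ bits holds for every number format, even if a quarter of the weights keep full precision.

The edge in the middle range is attained by a simple method, *modular rounding*. It multiplies the fractional solution by a random scalar, reduces the result modulo one, and rounds the remainder. Its guarantee degrades only logarithmically with the margin. Reducing weights modulo a number at many scales is the idea behind the simulation of Goldmann et al. (1992). The optimal edge comes from combining it with a rounding step whose errors cancel across scales.

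Three consequences hold with no margin assumption:

- With polynomial weights $W\ge\sqrt n$, the guaranteed edge is $n^{-3/2}$ up to logarithmic factors. With ternary weights it is $2^{-\Theta(n)}$.
- A majority of $\tilde O(n^{3/2})$ classifiers with polynomial weights fits any separable sample of polynomial size, and $\tilde\Omega(n^{3/2})$ are sometimes needed.
- Polynomial-size majority circuits of depth two can simulate every threshold gate with bottom fan-in $O(n^{3/2}/\sqrt{\log n})$, but not with any smaller order.

## 2. Integer-Weighted Linear Classifiers

**Notation.** We write $[n]=\{1,\dots,n\}$ and $\operatorname{sinc}z=(\sin z)/z$. The distance from a real $z$ to the nearest integer is $\|z\|_{\mathbb T}$, and $\|\mathbf v\|_{\mathbb T}=(\sum_j\|v_j\|_{\mathbb T}^2)^{1/2}$. This quantity satisfies the triangle inequality. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants, and $n$ is always sufficiently large. Except in Section 3.3, instances lie in $\{\pm1\}^n$.

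For an integer $W\ge1$, the class $\mathcal C_W$ consists of the functions $\operatorname{sgn}(\langle\mathbf c,\mathbf x\rangle-b)$ with $\mathbf c\in\mathbb Z^n$ and $\|\mathbf c\|_\infty\le W$. We may take $b\notin\mathbb Z$. The class contains the constants and is closed under negation.

A distribution $\mathcal D$ over examples $(\mathbf x,y)$, with $y=\pm1$, has *margin* $\gamma$ if some $\mathbf w^*\in[-1,1]^n$ and $b^*\in\mathbb R$ satisfy $y(\langle\mathbf w^*,\mathbf x\rangle-b^*)\ge\gamma$ on its support. We put $B=\ln(1/\gamma)$ and

$$\operatorname{edge}(h)=\mathbb E_{\mathcal D}[y\,h(\mathbf x)],\qquad \mathcal E(n,W,\gamma)=\inf_{\mathcal D\text{ of margin }\gamma}\ \max_{h\in\mathcal C_W}\operatorname{edge}(h).$$

We fix $\kappa=1/300$ and $a=\kappa^2/10$. No constant has been optimized.

**Theorem 1.** *There is an absolute constant $C$ such that the following hold for $e^{-an}\le\gamma\le n^{-24}$.*

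*(a) If $W\le\sqrt n$, then*
$$e^{-Cn/W^2}+\gamma^{2}\ \lesssim\ \sqrt n\,B\,\mathcal E(n,W,\gamma)\ \lesssim\ e^{-n/(CW^2)}+\gamma^{1/8}.$$

*(b) If $\sqrt n\le W\le1/\gamma$, then $\mathcal E(n,W,\gamma)\asymp\ln(2W/\sqrt n)/(\sqrt n\,B)$.*

*(c) If $W\ge1/\gamma$, then $\mathcal E(n,W,\gamma)\asymp\min\{1,W\gamma/\sqrt n\}$.*

This section proves the upper bounds. Section 3 attains them.

### 2.1. Hard Distributions

All our hard distributions are labeled by one weight vector, whose multiples are well spread modulo one. Weights with a related property appear in the work of Sherstov (2019) on polynomial and rational approximation.

**Lemma 2.** *There is $\mathbf w\in[\frac12,1]^n$ with the following property. For every real $t$ with $1\le|t|\le e^{n/4}$, every integer $1\le L\le\sqrt n$ and any $L$ points of $\mathbb R/\mathbb Z$, at most $n/2$ of the numbers $tw_j$ lie within $1/(100L)$ of these points. Consequently,*

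$$\|t\mathbf w\|_{\mathbb T}\ge\kappa\sqrt n\quad\text{for } \tfrac12\le|t|\le e^{n/4}.\tag{1}$$

*Proof.* Draw the $w_j$ independently and uniformly. For $|t|\ge1$, the density of $tw_j$ modulo one is at most 2. Let $\delta=1/(100L)$. If the property fails, round $t$ and the $L$ points to the nearest multiples of $\delta$. Then more than $n/2$ of the new numbers $tw_j$ lie within $2\delta$ of the new points.

For a fixed rounded choice, each index does so with probability at most $8\delta L=0.08$. By Hoeffding's inequality, more than $n/2$ do so with probability at most $e^{-n/3}$. There are $e^{n/4+o(n)}$ rounded choices, so a suitable $\mathbf w$ exists.

Taking the single point 0 gives $\|t\mathbf w\|_{\mathbb T}\ge2\kappa\sqrt n$ for $1\le|t|\le e^{n/4}$. The range $\frac12\le|t|\le1$ follows from $\|2t\mathbf w\|_{\mathbb T}\le2\|t\mathbf w\|_{\mathbb T}$. □

Fix this $\mathbf w$. Given $\gamma$ and an integer $S\ge1$, set $\delta_l=2^l\gamma$ and $\Gamma=2^S\gamma$, and define

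$$p(u)=\frac1S\sum_{l=0}^{S-1}\frac{\max\{0,\,1-|u/\delta_l-2|\}}{\delta_l},\qquad Z=2^{-n}\sum_{\mathbf x}p(\langle\mathbf w,\mathbf x\rangle).$$

The distribution $\mathcal D_{\gamma,S}$ draws $\mathbf x'$ with probability proportional to $p(\langle\mathbf w,\mathbf x'\rangle)$, draws an independent uniform label $y$, and returns $(y\mathbf x',y)$. It has margin $\gamma$. Giving equal weight to all scales is the principle behind the Hilbert-matrix distribution of Srinivasan and Yehudayoff (2023).

By Fourier inversion, $p(u)=\int q(t)e^{i\pi tu}\,dt$, where

$$q(t)=\frac1{2S}\sum_{l=0}^{S-1}e^{-2\pi it\delta_l}\operatorname{sinc}^2(\pi t\delta_l/2).$$

For uniform $\mathbf x$, we will use

$$\mathbb E\,e^{i\pi\langle\mathbf v,\mathbf x\rangle}=\prod_j\cos(\pi v_j),\qquad\Big|\prod_j\cos(\pi v_j)\Big|\le e^{-4\|\mathbf v\|_{\mathbb T}^2}.\tag{2}$$

**Lemma 3.** *Let $\gamma\ge e^{-an}$, $\Gamma\le2/\sqrt n$ and $A=e^{n/8}$. Then:*

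*(i) $|q(t)|\le\frac12$, $\int|q|\le3/\gamma$, and $|\operatorname{Im}q(t)|\lesssim\min\{1/S,\Gamma|t|\}$;*

*(ii) $\int_{|t|>A}|q|+e^{-\kappa^2n/4}\int|q|\le e^{-an}\le\gamma$;*

*(iii) $Z\gtrsim1/\sqrt n$. In particular, $\mathcal D_{\gamma,S}$ is well defined.*

*Proof.* We have $|q(t)|\le\min\{\frac12,(\gamma t)^{-2}\}$. Hence $\int|q|\le3/\gamma$, and the tail beyond $A$ is at most $2/(\gamma^2A)$. This gives (ii). The imaginary part of the $l$-th summand is at most $\min\{2\pi|t|\delta_l,(t\delta_l)^{-2}\}$ in absolute value. Summing geometric series completes (i).

By (2), $Z=\int\operatorname{Re}q(t)\prod_j\cos(\pi tw_j)\,dt$. For $|t|\le\frac12$, the product is nonnegative and $\operatorname{Re}q\ge\frac14$. For $|t|\le1/(\pi\sqrt n)$, the product is at least $\frac12$. By (1), (2) and (ii), the range $|t|>\frac12$ contributes at most $e^{-an}$ in absolute value. □

### 2.2. Few Weight Values

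Say that $h:\{\pm1\}^n\to\{\pm1\}$ has *$L$ levels* if $[n]$ splits into at most $n/4$ exceptional indices and at most $L$ groups, so that $h$ depends only on the exceptional features and on the sum of the features in each group. This covers every linear classifier whose weights take at most $L$ real values outside the exceptional set.

**Theorem 4.** *For every integer $1\le L\le\sqrt n$, there is a distribution labeled by $\operatorname{sgn}\langle\mathbf w,\mathbf x\rangle$ on which every classifier with $L$ levels has edge $O(\sqrt n\,e^{-an/L^2})$.*

*Proof.* Let $\gamma=e^{-an/L^2}$. The claim is trivial if $\gamma>1/\sqrt n$. Otherwise use $\mathcal D_{\gamma,1}$. Since $p(u)-p(-u)=2i\int\operatorname{Im}q(t)e^{i\pi tu}dt$,

$$|\operatorname{edge}(h)|\le\frac1Z\int|\operatorname{Im}q(t)|\,|\hat h(t)|\,dt,\qquad \hat h(t)=2^{-n}\sum_{\mathbf x}h(\mathbf x)e^{i\pi t\langle\mathbf w,\mathbf x\rangle}.$$

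Fix $1\le|t|\le A$ and let $\delta=1/(100L)$. Choose a maximal family of disjoint pairs $\{j,k\}$, each inside a group, with $\|t(w_j-w_k)\|_{\mathbb T}>\delta$. In each group, the unpaired values $tw_j$ lie within $\delta$ of one point. By Lemma 2, at most $n/2$ grouped indices are unpaired, so there are at least $n/8$ pairs.

The function $h$ is invariant under swapping the two features of a pair. In $\hat h(t)$ we may therefore average the exponential over all combinations of these swaps. The average is a product in which a pair contributes modulus 1 if $x_j=x_k$, and modulus $|\cos\pi t(w_j-w_k)|$ otherwise. Thus

$$|\hat h(t)|\le\Big(\frac{1+\cos\pi\delta}2\Big)^{n/8}\le e^{-\delta^2n/4}\le\gamma^2 .$$

For the other $t$ use $|\hat h|\le1$. By Lemma 3, each of the ranges $|t|<1$, $1\le|t|\le A$ and $|t|>A$ contributes $O(\gamma)$ to the integral, and $1/Z\lesssim\sqrt n$. □

### 2.3. Bounded Integer Weights

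Sharp bounds require a two-dimensional analysis. Let $e^{-an}\le\gamma\le n^{-24}$ and $W\le\sqrt n/\gamma$, and fix $\mathbf c\in\mathbb Z^n$ with $\|\mathbf c\|_\infty\le W$. Define

$$\psi(t,\theta)=\|t\mathbf w+\theta\mathbf c\|_{\mathbb T},\qquad\Phi(t,\theta)=\prod_j\cos\pi(tw_j+\theta c_j).$$

The function $\psi$ is even, subadditive and 1-periodic in $\theta$, and $|\Phi|\le e^{-4\psi^2}$.

Order the indices so that the ratios $\rho_j=c_j/w_j\in[-2W,2W]$ are nondecreasing. Set

$$\varepsilon=\kappa/5,\qquad\nu=\lfloor\varepsilon^2n\rfloor,\qquad\lambda=\rho_\nu,\qquad\Delta=\rho_{n+1-\nu}-\rho_\nu,\qquad\tau=\min\{\tfrac12,\varepsilon/\Delta\},$$

$$Q=\{(t,\theta):|t+\lambda\theta|\le\tfrac12,\ |\theta|\le\tau\}.$$

Note that $\tau\ge\varepsilon/(4W)$. The next lemma shows that each strip of width $\tau$ contains at most one peak of $|\Phi|$, and bounds the mass of that peak. The use of Hölder's inequality here, and of sumsets below, follows Halász (1977).

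**Lemma 5.**

*(i) If $|\theta|\le\tau$, $|t|\le e^{n/5}$ and $\psi(t,\theta)\le\kappa\sqrt n/2$, then $(t,\theta)\in Q$.*

*(ii) If $\tau=\frac12$, then $|\lambda|<\frac12$.*

*(iii) If $\tau<\frac12$, then $\iint_{Q'}e^{-2\psi^2}\lesssim\tau/n$ for every translate $Q'$ of $Q$.*

*Proof.* Let $\mathbf d=\mathbf c-\lambda\mathbf w$. All but $2\nu$ of its entries are at most $\Delta$ in absolute value. Hence $\|\theta\mathbf d\|_{\mathbb T}\le2\varepsilon\sqrt n$ for $|\theta|\le\tau$.

In (i), $\|(t+\lambda\theta)\mathbf w\|_{\mathbb T}\le\psi(t,\theta)+\|\theta\mathbf d\|_{\mathbb T}<\kappa\sqrt n$, so (1) gives $|t+\lambda\theta|<\frac12$.

In (ii), $\|\lambda\mathbf w\|_{\mathbb T}=\|\mathbf d\|_{\mathbb T}\le2\|\mathbf d/2\|_{\mathbb T}<\kappa\sqrt n$, and (1) applies again.

For (iii), pair each $j\le\nu$ with $k=n+1-j$. Then $\rho_j\le\lambda\le\rho_k$, and $D=\rho_k-\rho_j\ge\Delta=\varepsilon/\tau$. Write $\ell_j=tw_j+\theta c_j$. Cut $Q'$ into $O(\tau D)$ pieces, on each of which $\theta$ varies by at most $1/D$. On a piece, $\ell_j$ and $\ell_k$ vary by at most 2. The map $(t,\theta)\mapsto(\ell_j,\ell_k)$ has determinant $w_jw_kD\ge D/4$. Therefore

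$$\iint_{Q'}e^{-2\nu(\|\ell_j\|_{\mathbb T}^2+\|\ell_k\|_{\mathbb T}^2)}\lesssim\tau D\cdot\frac1{\nu D}\lesssim\frac\tau n .$$

Now drop the unpaired coordinates from $\psi$ and apply Hölder's inequality to the $\nu$ pairs. □

**Theorem 6.** *Let $e^{-an}\le\gamma\le n^{-24}$ and $h\in\mathcal C_W$.*

*(i) On $\mathcal D_{\gamma,1}$, $\operatorname{edge}(h)\lesssim(1+W\gamma)/\sqrt n$.*

*(ii) Let $W\le\gamma^{-1/8}$ and $S=\lfloor\frac12\log_2(1/\gamma)\rfloor$. On $\mathcal D_{\gamma,S}$, for an absolute constant $\kappa_1>0$,*

$$\operatorname{edge}(h)\lesssim\frac1{\sqrt n\,B}\Big(\gamma^{1/8}+\sum_{k\ge1}\frac{e^{-\kappa_1k^2n/W^2}}k\Big).$$

*Proof.* We may assume $W\le\sqrt n/\gamma$. Let $h=\operatorname{sgn}(\langle\mathbf c,\mathbf x\rangle-b)$ and $Y=\langle\mathbf c,\mathbf x'\rangle$. Then $\operatorname{edge}(h)=\mathbb P[Y>b]-\mathbb P[-Y>b]$, and

$$f(\theta):=\mathbb E\,e^{i\pi\theta Y}=\frac1Z\int q(t)\Phi(t,\theta)\,dt .$$

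Since $\Phi$ is real, $\operatorname{Im}f$ is given by the same integral with $\operatorname{Im}q$ in place of $q$. Call $(t,\theta)$ *negligible* if $|t|>A$ or $\psi(t,\theta)>\kappa\sqrt n/4$. By Lemma 3(ii), for each $\theta$ the negligible points contribute at most $\gamma$ to $\int|q\Phi|\,dt$.

*Two inversion formulas.* The variables $Y$ and $-Y$ lie in the same coset of $2\mathbb Z$. On this coset, the difference of their distribution functions has a Fourier series of modulus $2|\operatorname{Im}f(\theta)|/|1-e^{2\pi i\theta}|$. Hence

$$\operatorname{edge}(h)\lesssim\int_{-1/2}^{1/2}\frac{|\operatorname{Im}f(\theta)|}{|\theta|}\,d\theta .\tag{3}$$

We also use Selberg's theorem (see Vaaler, 1985). For any bounded interval $I$ and any $\tau>0$, there are integrable functions $m^-\le\mathbf 1_I\le m^+$ of the form $m^\pm(u)=\int_{-\tau}^\tau\mu^\pm(\theta)e^{i\pi\theta u}d\theta$, with $\int(m^+-m^-)\lesssim1/\tau$. It follows that $|\mu^+(\theta)|\lesssim1/|\theta|$ and $|\mu^+-\mu^-|\lesssim1/\tau$. Taking $I=[b,|b|+nW]$, the edge is at most $\mathbb E[m^+(Y)-m^+(-Y)]+\mathbb E[(m^+-m^-)(-Y)]$. Thus

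$$\operatorname{edge}(h)\lesssim J+\frac1\tau\int_{-\tau}^\tau|f|,\qquad\text{where }J=\int_{-\tau}^\tau\frac{|\operatorname{Im}f(\theta)|}{|\theta|}\,d\theta .\tag{4}$$

*The central strip.* By Lemma 5(i), all non-negligible points with $|\theta|\le\tau$ lie in $Q$. There $|\operatorname{Im}q(t)|\lesssim\Gamma(1+|\lambda\theta|)$. For $|\theta|\le\gamma/(nW)$ we use instead the trivial bound $|\operatorname{Im}f(\theta)|\le\pi nW|\theta|$. Since $\ln(nW/\gamma)\lesssim B$,

$$J\lesssim\sqrt n\,\Gamma B+\sqrt n\,\Gamma|\lambda|\iint_Q|\Phi|\ \lesssim\ \sqrt n\,\Gamma B+\frac{W\Gamma}{\sqrt n}.\tag{5}$$

The last step uses Lemma 5(ii) if $\tau=\frac12$, and Lemma 5(iii) otherwise.

*Proof of (i).* Here $\Gamma=2\gamma$, so $J\lesssim(1+W\gamma)/\sqrt n$. If $\tau=\frac12$, apply (3). Otherwise Lemma 5 gives $\tau^{-1}\int_{-\tau}^\tau|f|\lesssim\sqrt n(1/n+\gamma)$, and we apply (4).

*Proof of (ii).* Here $\Gamma\le\sqrt\gamma$ and $S\asymp B$. We use (3), whose integrand is even. Three parts contribute $O(\sqrt n\,B\gamma^{1/4})$ each:

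- the central strip, by (5);
- the negligible points outside it;
- the points outside it with $|t|<2W$, because $\int_{|t|<2W}|\operatorname{Im}q|\lesssim\Gamma W^2\le\gamma^{1/4}$.

As $B\le n$ and $\gamma\le n^{-24}$, this is $O(\gamma^{1/8}/(\sqrt nB))$. If $\tau=\frac12$ we are done, so assume $\tau<\frac12$.

For $1\le l\le1/(2\tau)$, let $R_l$ be the region

$$l\tau\le\theta\le\min\{(l+1)\tau,\tfrac12\},\qquad 2W\le|t|\le A.$$

Let $z_l=(t_l,\theta_l)$ minimize $\psi$ on $R_l$, and put $r_l=\psi(z_l)$. By subadditivity and Lemma 5(i), every non-negligible point of $R_l$ lies in $z_l+Q$. At such a point, $|\Phi|\le e^{-2r_l^2}e^{-2\psi^2}$. By Lemmas 3 and 5(iii), these points contribute to (3) at most a constant times

$$\sum_l\sqrt n\cdot\frac1S\cdot\frac1{l\tau}\cdot e^{-2r_l^2}\cdot\frac\tau n\ \asymp\ \frac1{\sqrt n\,B}\sum_l\frac{e^{-2r_l^2}}l .$$

By the rearrangement inequality, it remains to show that the $k$-th smallest $r_l$ is $\Omega(k\sqrt n/W)$.

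Suppose that $k$ indices have $r_l\le r$. Keep at least $k/4$ of them that share the parity of $l$ and the sign of $t_l$. Their coordinates $\theta_l$ are at least $\tau$ apart modulo one. Let $z^*=(t^*,\theta^*)$ be the kept point with the largest $|t_l|$, and let $K=\lfloor4/(k\tau)\rfloor+1\le5/(k\tau)$.

Consider the points $z_l+2jz^*$, with $l$ kept and $0\le j<K$. There are more than $1/\tau$ pairs $(l,j)$, so two of these points have second coordinates less than $\tau$ apart modulo one. They must have different $j$. Their difference $(t,\theta)$, with $\theta$ reduced modulo one, satisfies

$$|\theta|<\tau,\qquad 2W\le|t^*|\le|t|\le2KA\le e^{n/5},\qquad\psi(t,\theta)\le2Kr .$$

Since $|t+\lambda\theta|\ge W\ge1$, this point is not in $Q$. Lemma 5(i) forces $2Kr>\kappa\sqrt n/2$. Hence $r\gtrsim k\tau\sqrt n\gtrsim k\sqrt n/W$. □

## 3. Rounding Methods

We now show that the limits of Section 2 are attained. Let $\mathcal D$ have margin $\gamma$. In Sections 3.1 and 3.2 we assume only that $e^{-n^{3/2}}\le\gamma\le n^{-2}$. When $\mathcal D$ is a weighted sample, linear programming finds a fractional solution $(\mathbf w^*,b^*)$ with this margin. We may take $|b^*|\le n+1$. For an example $(\mathbf x,y)$, write $u=\langle\mathbf w^*,\mathbf x\rangle-b^*$, so that $\gamma\le yu\le2n+1$.

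Our basic operation is dithered rounding (see Gray and Stockham, 1993). Let $\beta$ be the density of a sum of six independent uniform variables on $[-\frac12,\frac12]$. For a real $z$, let $\operatorname{round}(z)$ be a random integer that equals $i$ with probability $\beta(i-z)$. Different calls use independent randomness, and the error is at most 3. Below, $\zeta_j$ and $\zeta'_j$ are independent variables with density $\beta$. They are symmetric, with variance $\frac12$.

**Lemma 7.** *Fix $\mathbf z\in\mathbb R^n$ and let $\xi_j=\operatorname{round}(z_j)-z_j$. Then $\xi_j$ and $\zeta_j$ have the same first five moments. If $F:\mathbb R^n\to\mathbb C$ is smooth and $|\partial_j^6F|\le\Lambda$ for all $j$, then $|\mathbb EF(\boldsymbol\xi)-\mathbb EF(\boldsymbol\zeta)|\lesssim n\Lambda$.*

*Proof.* The Fourier transform $\operatorname{sinc}^6(\pi\omega)$ of $\beta$ vanishes to order six at the nonzero integers. Poisson summation gives $\sum_i\beta(i-z)(i-z)^k=\int\beta(s)s^kds$ for $0\le k\le5$. The case $k=0$ shows that $\operatorname{round}$ is well defined. For the second claim, use Lindeberg's method: replace $\xi_j$ by $\zeta_j$ one coordinate at a time. The Taylor terms of degree at most five agree in expectation, and each remainder is $O(\Lambda)$. □

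The next lemma turns any function of the score into a threshold, and shows how a random scale detects the label.

**Lemma 8.**

*(i) Let $H:\mathbb R\to\mathbb R$ be absolutely continuous, with $\int|H'|\le V$ and $H(+\infty)=-H(-\infty)$. For every $\mathbf c$, some classifier $\pm\operatorname{sgn}(\langle\mathbf c,\mathbf x\rangle-b)$ has edge at least $\frac2V\mathbb E_{\mathcal D}[yH(\langle\mathbf c,\mathbf x\rangle)]$.*

*(ii) Let $t=\gamma^\omega$, with $\omega$ uniform on $[-2,2]$. For every example and every $1\le k\le1/\gamma$, we have $\mathbb E_t[y\sin(2\pi ktu)]\ge1/(4B)$.*

*Proof.* Part (i) follows from $H(s)=\frac12\int\operatorname{sgn}(s-b)H'(b)\,db$.

In (ii), the expectation equals $\frac1{4B}\int\operatorname{sinc}z\,dz$, taken from $2\pi k|u|\gamma^2$ to $2\pi k|u|\gamma^{-2}$. The lower limit is $O(1/n)$ and the upper limit is at least $n^2$. The integral is therefore $\pi/2-o(1)$. □

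### 3.1. Modular Rounding

---

**Algorithm 1** Modular Rounding (MR)

Parameters: a weighted sample with margin $\gamma$, a weight bound $W\ge6$

1. Compute $(\mathbf w^*,b^*)$ and set $M=W/6$
2. Draw $\omega$ uniformly from $[-2,2]$ and set $t=\gamma^\omega$
3. For each $j\in[n]$, set $v_j=tw_j^*-\operatorname{round}(tw_j^*)$ and $c_j=\operatorname{round}(Mv_j)$
4. Return the classifier $\pm\operatorname{sgn}(\langle\mathbf c,\mathbf x\rangle-b)$ with the largest edge

---

The output lies in $\mathcal C_W$, because $|c_j|\le3M+3\le W$. The law of $\mathbf c$ is $O(nW)$-Lipschitz in $t$ in total variation, so polynomially many bits of precision suffice.

Put $\xi_j=c_j-Mv_j$ and $s=\langle\mathbf c,\mathbf x\rangle/M$. Since $\mathbf x$ has integer entries,

$$s=\langle\mathbf v,\mathbf x\rangle+\frac{\langle\boldsymbol\xi,\mathbf x\rangle}M,\qquad s-tb^*\equiv tu+\frac{\langle\boldsymbol\xi,\mathbf x\rangle}M\pmod1.\tag{6}$$

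The score $s$ thus has typical size $\sqrt n$, and its fractional part carries a noisy copy of $tu$. Let $g(s)=e^{-s^2/(4n)}$.

**Lemma 9.** *For each integer $k\ge1$, there is a real number $a_k$, depending only on $k$, $n$ and $M$, such that for all $t$ and $\mathbf x$,*

$$\mathbb E\big[\sin(2\pi k(s-tb^*))\,g(s)\mid t\big]=a_k\sin(2\pi ktu)+O\big(n(k/M)^6+n^{-2}\big).$$

*If $k\le M/(7\sqrt n)$, then $a_k\ge\frac12$. If $M\ge7\sqrt{n/\ln n}$, then $a_1\ge\frac12e^{-10n/M^2}\ge\frac12n^{-1/4}$.*

*Proof.* By (6), the left side is the imaginary part of

$$e^{2\pi iktu}\ \mathbb E\Big[e^{2\pi ik\langle\boldsymbol\xi,\mathbf x\rangle/M}\,g\big(\langle\mathbf v,\mathbf x\rangle+\langle\boldsymbol\xi,\mathbf x\rangle/M\big)\Big].$$

The $i$-th derivative of $g$ is $O(n^{-i/2})$ for $i\le6$. Conditionally on $\mathbf v$, Lemma 7 replaces $\boldsymbol\xi$ by $\boldsymbol\zeta$ with error $O(n(k/M)^6)$. It then replaces $\mathbf v$ by $\boldsymbol\zeta'$ with error $O(n^{-2})$. By symmetry, the signs $x_j$ can be dropped and the resulting expectation is real. With $U=\sum_j\zeta_j$ and $U'=\sum_j\zeta'_j$, it equals

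$$a_k=\mathbb E\big[\cos(2\pi kU/M)\,g(U'+U/M)\big].$$

From $g(s)\ge1-s^2/(4n)$ and $1-\cos z\le z^2/2$, we get $a_k\ge\frac34-\pi^2k^2n/M^2$. This proves the first bound.

For the second, replacing $g(U'+U/M)$ by $g(U')$ costs $O(1/M)$. By independence,

$$a_1\ge\tfrac34\operatorname{sinc}^{6n}(\pi/M)-O(1/M).$$

Finally, $\operatorname{sinc}^{6n}(\pi/M)\ge e^{-10n/M^2}\ge n^{-1/4}$, whereas $1/M=o(n^{-1/4})$. □

**Theorem 10.** *If $42\sqrt{n/\ln n}\le W\le1/\gamma$, the classifier $h$ returned by MR satisfies*

$$\mathbb E[\operatorname{edge}(h)]\gtrsim e^{-360n/W^2}\,\frac{\ln(2+W/\sqrt n)}{\sqrt n\,B}.$$

*Proof.* Let $K=\max\{1,\lfloor M/(7\sqrt n)\rfloor\}$, and consider the smoothed sawtooth

$$G(s)=\sum_{k=1}^K\Big(1-\frac k{K+1}\Big)\frac{\sin2\pi ks}k .$$

The function $1+G'/\pi$ is the Fejér kernel, which is nonnegative with mean 1. So $G$ has variation at most $2\pi$ per period, and $|G|\le2\pi$. It follows that $H(s)=G(s-tb^*)g(s)$ has total variation $O(\sqrt n)$, uniformly in $t$.

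Let $\alpha=\frac12e^{-10n/M^2}$. By Lemma 9, $a_k\ge\alpha\ge\frac12n^{-1/4}$ for all $k\le K$. The error term in that lemma is $O(n^{-2}\ln^3n)$, which is $o(\alpha/B)$ because $B\le n^{3/2}$. By Lemma 8(ii), every example satisfies

$$\mathbb E[yH(s)]\ge\frac\alpha{8B}\sum_{k=1}^K\Big(\frac1k-\frac1{K+1}\Big)\gtrsim\frac{\alpha\ln(2K)}B .$$

Average over $\mathcal D$, and apply Lemma 8(i) to $z\mapsto H(z/M)$ for each outcome of $(t,\mathbf c)$. □

### 3.2. Small and Large Weights

The two remaining ranges of $W$ admit simpler roundings. For very small weights we round phases. For very large weights we round $\mathbf w^*$ directly.

**Theorem 11.**

*(i) For every $W\ge1$, some classifier $\pm\operatorname{sgn}(\langle\mathbf c,\mathbf x\rangle-b)$ with $\mathbf c\in\{0,\dots,W\}^n$ has edge $\Omega(e^{-2n/W^2}/(nB))$.*

*(ii) Some constant or single signed feature has edge at least $\gamma/(2n+1)$.*

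*(iii) If $W\ge1/\gamma$, some classifier in $\mathcal C_W$ has edge $\Omega(\min\{1,W\gamma/\sqrt n\})$.*

*Proof.* (i) Let $L=W+1$, and draw $t$ as in MR. The points $\pm e^{i\pi l/L}$, for $0\le l\le W$, form a regular polygon with inradius $\varrho=\cos(\pi/(2L))\ge e^{-2/L^2}$. We can therefore draw independent pairs $(\sigma_j,c_j)\in\{\pm1\}\times\{0,\dots,W\}$ with

$$\mathbb E[\sigma_je^{i\pi c_j/L}\mid t]=\varrho\,e^{2\pi itw_j^*}.$$

Conjugate this identity when $x_j=-1$, and multiply over $j$. With $\sigma=\prod_j\sigma_j$, Lemma 8(ii) gives

$$\mathbb E\big[y\,\sigma\sin(\pi\langle\mathbf c,\mathbf x\rangle/L-2\pi tb^*)\big]=\varrho^n\,\mathbb E[y\sin2\pi tu]\ge\frac{\varrho^n}{4B}.$$

As a function of the score, the sine has variation $O(n)$ on $[-nW,nW]$. Extend it continuously to a compactly supported function of variation $O(n)$, and apply Lemma 8(i).

(ii) This follows from $\gamma\le\sum_jw_j^*\,\mathbb E[yx_j]-b^*\,\mathbb E[y]$.

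(iii) Let $M=W/2$, $c_j=\operatorname{round}(Mw_j^*)$ and $H(z)=\tanh((z-Mb^*)/\sqrt n)$. By Lemma 7,

$$\mathbb E\,H(\langle\mathbf c,\mathbf x\rangle)=\phi(Mu)+O(n^{-2}),\qquad \phi(z)=\mathbb E\tanh\Big(\frac{z+\sum_j\zeta_j}{\sqrt n}\Big).$$

The function $\phi$ is odd and increasing. By Chebyshev's inequality, $\phi'\gtrsim1/\sqrt n$ on $[0,\sqrt n]$. Since $yMu\ge W\gamma/2\ge\frac12$, we get $\mathbb E[yH]\gtrsim\min\{1,W\gamma/\sqrt n\}$. Apply Lemma 8(i) with $V=2$. □

*Proof of Theorem 1.* We begin with the upper bounds. The series in Theorem 6(ii) is $O(e^{-\kappa_1n/W^2})$ for $W\le\sqrt n$, and $O(\ln(2W/\sqrt n))$ for $W\ge\sqrt n$. This gives (a), and also (b) for $W\le\gamma^{-1/8}$. For $\gamma^{-1/8}\le W\le1/\gamma$, we have $\ln(2W/\sqrt n)\asymp B$. So Theorem 6(i) gives the rest of (b), as well as (c).

The lower bound in (b) is Theorem 10, and the one in (c) is Theorem 11(iii). In (a), the term $\gamma^2$ comes from Theorem 11(ii). The exponential term comes from Theorem 10 if $W\ge42\sqrt{n/\ln n}$. Otherwise it comes from Theorem 11(i), since then $1/\sqrt n\ge e^{-882n/W^2}$. □

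### 3.3. Rounding to a Majority Vote

By Theorem 1, a single discrete classifier may have to be weak. Running modular rounding at all scales gives a vote that fits the whole sample. A *vote* of $h_1,\dots,h_N$ is *consistent* if $y\sum_ih_i(\mathbf x)>0$ on every example. Here we allow arbitrary integer features, and write $X_p=\max_i\|\mathbf x_i\|_p$, assumed to be at least 1.

**Theorem 12.** *Consider $m$ examples in $\mathbb Z^n\times\{\pm1\}$ with margin $\gamma\le1$, and let $S=1+\lceil\log_2(3X_1/\gamma)\rceil$. With probability at least $\frac12$, modular rounding yields a consistent vote of*

$$O\big(X_2\,S\sqrt{\log S}\,\log(2m)\big)$$

*classifiers, with integer weights of size $O(X_2\,S\sqrt{\log S})$.*

*Proof.* We may assume $|b^*|\le X_1+1$, so that $\gamma\le yu\le3X_1$. Set

$$\eta=\frac1{1000S},\qquad T=X_2\sqrt{18\ln(2/\eta)},\qquad M=T/\eta,\qquad R=2\lceil\log_2(2m)\rceil .$$

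For each $0\le l<S$, let $t_l=4\eta\,2^{-l}/\gamma$ and run $R$ independent trials. A trial draws $t$ uniformly from $[t_l,2t_l]$ and performs line 3 of MR.

Let $G$ be the odd 1-periodic function that equals 1 on $[\eta,9\eta]$ and 0 on the rest of $[0,\frac12]$. The trial outputs $H=G(s-tb^*)\,\mathbf 1\{|s|\le T+1\}$. As a function of the integer $z=\langle\mathbf c,\mathbf x\rangle$, the output has finite support, integer values and total variation $O(T)$. Moreover,

$$2H(z)=\sum_{i\in\mathbb Z}\big(H(i+1)-H(i)\big)\operatorname{sgn}(z-i-\tfrac12).$$

So $2H$ is a sum of $O(T)$ classifiers with weights at most $3M+3$. The vote consists of all these classifiers, over all $RS$ trials.

Fix an example. Say that a trial *fails* if one of the following holds:

- $|\langle\mathbf v,\mathbf x\rangle|\ge T$ or $|\langle\boldsymbol\xi,\mathbf x\rangle|\ge T$. By Hoeffding's inequality, this has probability at most $2\eta$.
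- $t_l|u|>\frac14$ and $\|tu\|_{\mathbb T}\le10\eta$. When $t_l|u|>\frac14$, the density of $tu$ modulo one is at most 4, so this has probability at most $80\eta$.

If a trial does not fail, then (6) gives $H=G(tu+\chi)$ for some $|\chi|<\eta$. When $t_l|u|>\frac14$, this is 0. When $t_l|u|\le\frac14$, we have $ytu\in(0,\frac12]$, so $yH\ge0$. At the scale $l=\lceil\log_2(|u|/\gamma)\rceil$, we have $ytu\in[2\eta,8\eta]$, so $yH=1$.

Hence the sum of $yH$ over all trials is at least $R$ minus twice the number of failures. The trials are independent, and the expected number of failures is at most $0.082R$. By Chernoff's bound, $R/2$ or more failures occur with probability at most $2^{-R/2}\le1/(2m)$. A union bound over the examples completes the proof. □

## 4. Applications

We now remove the margin assumption. Every linear threshold function on $\{\pm1\}^n$ has a representation with integer weights of size $n^{O(n)}$ (Muroga et al., 1961). Every separable distribution therefore has margin $\gamma_0=n^{-O(n)}$, which is within the range of Section 3.

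### 4.1. Arbitrary Separable Data

Let $\mathcal E(n,W)$ be the edge that $\mathcal C_W$ guarantees on all separable distributions.

**Corollary 13.** *For $\sqrt n\le W\le e^{an}$,*

$$\frac{\ln(2W/\sqrt n)}{n^{3/2}\ln n}\ \lesssim\ \mathcal E(n,W)\ \lesssim\ \frac{\ln(2W/\sqrt n)}{n^{3/2}}.$$

*For $W\le\sqrt n$, the same bounds hold with the numerators replaced by $e^{-O(n/W^2)}$ and $e^{-\Omega(n/W^2)}$, respectively.*

*Proof.* For the upper bounds, apply Theorem 1 with $\gamma=e^{-an}$. For the lower bounds, apply Theorems 10 and 11(i) with $\gamma=\gamma_0$, as in the proof of Theorem 1. □

An inverse polynomial edge can thus be guaranteed if and only if $W=\Omega(\sqrt{n/\log n})$. For ternary classifiers, the guaranteed edge is $2^{-\Theta(n)}$. By Theorem 11(i), the same holds for $M$-of-$N$ rules and their negations. We leave open the factor $\ln n$ in Corollary 13, and the range $W>e^{an}$.

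### 4.2. Ensembles of Scoring Systems

**Corollary 14.** *Every separable sample of size $n^{O(1)}$ on $\{\pm1\}^n$ has a consistent vote of $O(n^{3/2}\log^{5/2}n)$ classifiers with weights $O(n^{3/2}\log^{3/2}n)$. Such a vote can be found in randomized polynomial time. Conversely, for every $W=n^{O(1)}$, there is a separable sample of size $n^5$ on which every consistent vote from $\mathcal C_W$ has $\Omega(n^{3/2}/\log n)$ members.*

*Proof.* The first claim is Theorem 12 with $X_2=\sqrt n$ and $S=O(n\log n)$.

For the converse, Corollary 13 gives a separable distribution on which every member of $\mathcal C_W$ has edge $O(n^{-3/2}\log n)$. Draw $n^5$ examples from it. Since $|\mathcal C_W|=e^{O(n\log n)}$, Hoeffding's inequality shows that, with positive probability, all empirical edges obey a bound of the same order. In a consistent vote of $N$ classifiers, some member has empirical edge at least $1/N$. □

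### 4.3. Majority Circuits

A majority circuit of depth two for a function is a vote that is consistent on the whole cube. Theorem 12 with $m=2^n$ computes any linear threshold function with $\tilde O(n^{5/2})$ gates of polynomial weight, and hence with $\tilde O(n^{7/2})$ weighted wires. This construction is randomized. The explicit construction of Amano and Maruoka (2005) has $\tilde O(n^5)$ wires.

When weights are implemented by repeating wires, a bottom gate with weight vector $\mathbf c$ has fan-in $\|\mathbf c\|_1$, not counting constant inputs. Our bounds determine the fan-in that the simulation of Goldmann et al. (1992) requires.

**Corollary 15.** *Every linear threshold function has a polynomial-size majority circuit of depth two with bottom fan-in $O(n^{3/2}/\sqrt{\log n})$. Conversely, for $n\le F\le n^{3/2}/9$, every depth-two majority circuit for $\operatorname{sgn}\langle\mathbf w,\mathbf x\rangle$ with bottom fan-in at most $F$ has $\Omega\big(n^{-1/2}e^{an^3/(81F^2)}\big)$ gates. In particular, fan-in $o(n^{3/2}/\sqrt{\log n})$ forces superpolynomial size.*

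*Proof.* Let $W=\lceil\sqrt{n/\ln n}\rceil$, so that $\mathcal E=\mathcal E(n,W)\ge n^{-O(1)}$. By the minimax theorem, some distribution over $\mathcal C_W$ has correlation at least $\mathcal E$ with the target at every point of the cube. By Hoeffding's inequality, $O(n/\mathcal E^2)$ independent draws from it form a consistent vote with positive probability. Each gate has fan-in at most $nW$.

Conversely, if $\|\mathbf c\|_1\le F$, then at most $n/4$ entries exceed $4F/n$ in absolute value. The other entries take at most $L=\lfloor9F/n\rfloor$ values, so every bottom gate has $L$ levels. Among $N$ gates forming a consistent vote, one has edge at least $1/N$ on the distribution of Theorem 4. The bound follows. □
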